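# A Short Proof of Convergence to a Global Solution for Shuffling-Type Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Tran showed that shuffling SGD, with arbitrary permutations, approaches the global minimum of a non-convex finite sum under an average Polyak–Łojasiewicz inequality and a generalized star-smooth-convex condition. We give a short, self-contained proof of their theorem, with the same learning rates and constants. Each epoch is controlled by three elementary inequalities for one scalar, so no auxiliary lemma on the inner iterates is needed. The same inequalities show that a constant learning rate lowers the complexity from $\mathcal O(n/\varepsilon^{3/2})$ to $\mathcal O(n/\varepsilon)$.

## 1 Introduction

Training a learning model on $n$ examples usually means solving

$$
\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f(w;i)\Big\},\tag{1}
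$$

where the losses $f(\cdot;i)$ are smooth but need not be convex. In practice, stochastic gradient descent (SGD) visits the examples in the order of a permutation. That permutation may be fixed (Incremental Gradient), drawn once (Single Shuffling), or redrawn in every epoch (Random Reshuffling).

For general non-convex losses, one can only expect these methods to find a stationary point. Nguyen and Tran (2023, Theorem 2) identified a non-convex class on which every shuffling scheme approaches the global minimum value, up to an error proportional to the gradient variance at a solution.

To our knowledge, theirs is the only proof of this theorem. It imports two estimates on the inner iterates, adds a third for the last iterate of an epoch, and carries the resulting error terms through two successive recursions. This suggests the following question:

> *Can the theorem be obtained directly from its assumptions, without these intermediate results and with no loss in the constants?*

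We show that it can.

**Contributions.**

- We prove the theorem of Nguyen and Tran from one short lemma. Beyond the assumptions, the lemma uses only the expansion of a square and the triangle and Cauchy–Schwarz inequalities.
- The proof tracks one scalar $U$, the root mean square of the gradient differences $\nabla f(w;i)-\nabla f(w_*;i)$ met during an epoch. This scalar controls the movement inside the epoch, the progress towards the solution $w_*$, and the objective gap.
- As a by-product, we obtain the complexity $\mathcal O(n/\varepsilon)$ with a constant learning rate.

### 1.1 Related Work

**Global convergence of shuffling methods.** The setting and the main theorem are due to Nguyen and Tran (2023). We also keep their overall plan, which is to derive a recursion for the squared distance to $w_*$ and sum it with weights $1/\eta_t$. Our contribution is the derivation of the recursion. Faster rates are known when $F$ itself satisfies the Polyak–Łojasiewicz (PL) inequality (Nguyen et al., 2021; Fan et al., 2023), which is not assumed here.

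**Removing the gradients at the solution.** Mishchenko et al. (2020) compare the inner iterates with copies of $w_*$ shifted by partial sums of the gradients at $w_*$. Liu, Guo and Han (2026) move this shift onto the iterates and call the result the *shadow sequence*. The sequence $z_i$ in our proof is exactly theirs. Both papers apply the device to convex components through Bregman divergences. We observe that it also fits the condition of Nguyen and Tran, with no convexity.

**Movement inside an epoch.** It is standard to bound this movement by a fraction of itself and then absorb that fraction (Mishchenko et al., 2020; Nguyen et al., 2021). Step 3 of our proof is a one-line form of that argument.

## 2 Theoretical Setting

We keep the notation and the numbering of assumptions of Nguyen and Tran (2023). All results hold for each individual run of the following method, so the permutations may be chosen in any way.

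> **Algorithm 1** (Shuffling-type gradient method)
>
> Start from $\tilde w_0\in\mathbb R^d$. For $t=1,\dots,T$:
>
> 1. Put $w_0^{(t)}=\tilde w_{t-1}$ and pick a permutation $\pi^{(t)}$ of $\{1,\dots,n\}$.
> 2. For $i=1,\dots,n$, put $w_i^{(t)}=w_{i-1}^{(t)}-\frac{\eta_t}{n}\nabla f(w_{i-1}^{(t)};\pi^{(t)}(i))$.
> 3. Put $\tilde w_t=w_n^{(t)}$.

**Assumption 1.** Each component has a finite minimum value $f_i^*$.

**Assumption 2.** There is $L>0$ such that $\|\nabla f(w;i)-\nabla f(w';i)\|\le L\|w-w'\|$ for all $w$, $w'$ and $i$.

Throughout, $w_*$ is a fixed global solution of (1), and $F_*=F(w_*)$.

### 2.1 The Average PL Inequality

**Assumption 3.** There is $\mu>0$ such that, for all $w$,

$$
\frac1n\sum_{i=1}^n\|\nabla f(w;i)\|^2\ge \frac{2\mu}{n}\sum_{i=1}^n\big[f(w;i)-f_i^*\big].
$$

Since $F_*\ge\frac1n\sum_i f_i^*$, this gives

$$
2\mu\,[F(w)-F_*]\le\frac1n\sum_{i=1}^n\|\nabla f(w;i)\|^2.\tag{2}
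$$

### 2.2 Variance at the Solution

Let

$$
\sigma_*^2:=\frac1n\sum_{i=1}^n\|\nabla f(w_*;i)\|^2.\tag{3}
$$

The next assumption is used only to state complexities.

**Assumption 4.** For the tolerance $\varepsilon>0$ and a constant $P>0$, we have $\sigma_*^2\le P\varepsilon$.

**Remark 1.** Nguyen and Tran define their variance as the infimum $\sigma_{\inf}^2$ of (3) over all global solutions. In the proof of their Lemma 4 they identify it with (3), so their $w_*$ is implicitly a solution that attains the infimum. Our statement includes that case. The identification is necessary: if $w_*$ does not attain the infimum, the theorem can fail with $\sigma_{\inf}^2$ in place of $\sigma_*^2$. However, $\sigma_*^2\le (L/\mu)\,\sigma_{\inf}^2$ always holds, so the distinction does not affect the order of the complexity in $n$ and $\varepsilon$. Appendix A proves both claims. The main proof uses neither.

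### 2.3 The Generalized Star-Smooth-Convex Condition

The last assumption concerns the gradient differences along the run,

$$
u_i^{(t)}:=\nabla f(w_{i-1}^{(t)};\pi^{(t)}(i))-\nabla f(w_*;\pi^{(t)}(i)).
$$

**Assumption 5.** There are $M>0$ and $N\ge0$ such that, for all $1\le t\le T$ and $1\le i\le n$,

$$
\|u_i^{(t)}\|^2\le M\langle u_i^{(t)},\,w_{i-1}^{(t)}-w_*\rangle+\frac Nn\sum_{j=1}^n\|w_j^{(t)}-w_0^{(t)}\|^2 .
$$

## 3 A Direct Route to Convergence to a Global Solution

Write $r_t:=\|\tilde w_t-w_*\|$ and $\Delta_t:=F(\tilde w_t)-F_*$.

The gradients at $w_*$ sum to zero. An epoch therefore ends at the same point if each gradient used in it is replaced by $u_i^{(t)}$, and Assumption 5 applies to these vectors as it stands. Their root mean square $U$ also bounds the movement inside the epoch, by the triangle inequality. These two observations give the following recursion, proved in Appendix B.1.

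**Lemma 1.** *Let Assumptions 1, 2, 3 and 5 hold, and let $0<\eta_t\le\min\{\frac n{2M},\frac1{2L}\}$. Then*

$$
r_t^2\le(1+A_1\eta_t^3)\,r_{t-1}^2+A_2\eta_t\sigma_*^2-\frac{\mu}{M}\eta_t\Delta_{t-1},\tag{4}
$$

*where*

$$
A_1=\frac{5L^2}{4}+\frac{10NL^2}{M},\qquad A_2=\frac{25}{8M}+1+\frac{5}{16L^2}+\frac{5N}{2ML^2}.
$$

Summing (4) gives the main result.

**Theorem 1** (Nguyen and Tran, 2023, Theorem 2). *Let Assumptions 1, 2, 3 and 5 hold. For any $\gamma>0$, put*

$$
\begin{aligned}
C_1&=\frac{8L^2}{3}+\frac{14NL^2}{M}+\frac{4\gamma L^4}{6M},\\
C_2&=\frac2M+1+\frac5{6L^2}+\frac{8N}{3ML^2}+\frac{5\gamma}{12M},\\
C_3&=\frac{\gamma}{\gamma+1}\,\frac\mu M .
\end{aligned}
$$

*Let $\lambda,\varepsilon,D>0$, let the number of epochs be $T=\lambda/\varepsilon^{3/2}$, and let $K=1+C_1D^3\varepsilon^{3/2}$. Suppose that $D\sqrt\varepsilon/K\le\min\{\frac n{2M},\frac1{2L}\}$, and run Algorithm 1 with*

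$$
\eta_t=K^t\eta_0,\qquad \eta_0=\frac{D\sqrt\varepsilon}{K\exp(\lambda C_1D^3)} .
$$

*Then*

$$
\frac1T\sum_{t=1}^T\big[F(\tilde w_{t-1})-F_*\big]\le\frac{K\exp(\lambda C_1D^3)}{C_3D\lambda}\,\|\tilde w_0-w_*\|^2\,\varepsilon+\frac{C_2}{C_3}\sigma_*^2.\tag{5}
$$

These are the constants of the original statement. The original computation arrives at the larger term $4\gamma L^4/(3M)$ in $C_1$. Our proof needs only $C_1\ge A_1$, so it covers both values.

The complexity bound of Nguyen and Tran follows.

**Corollary 1.** *In Theorem 1, let Assumption 4 hold as well, and take $C_1D^3\lambda=1$. Put $G=(2eC_1D^2r_0^2+C_2P)/C_3$ and $\hat\varepsilon=G\varepsilon$. Then $\frac1T\sum_{t=1}^T\Delta_{t-1}\le\hat\varepsilon$ after $T=\lambda(G/\hat\varepsilon)^{3/2}$ epochs.*

The first two steps in the proof of Lemma 1 also handle a constant learning rate.

**Corollary 2.** *Run Algorithm 1 with $\eta_t\equiv\eta$, where $0<\eta\le 1/(2\max\{L,M,\sqrt{2N}\})$, and let Assumptions 1, 2, 3 and 5 hold for this run. Then*

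$$
\frac1T\sum_{t=1}^T\big[F(\tilde w_{t-1})-F_*\big]\le\frac{2M\|\tilde w_0-w_*\|^2}{\mu\eta T}+\frac{4\sigma_*^2}{\mu}.
$$

**Table 1.** The two proofs of Theorem 1.

| Task | Nguyen and Tran (2023) | This paper |
|---|---|---|
| Movement inside an epoch | Two estimates from Nguyen et al. (2021, Lemma 5) | Triangle inequality, (6) and (9) |
| Last iterate of an epoch | A separate estimate | Included in (6) |
| Use of Assumption 5 | Converted to a bound on the uncentered gradients | Applied as stated |
| Passing to the gradients at $\tilde w_{t-1}$ | Young's inequality with parameter $\gamma$, then an imported estimate again | Triangle inequality, (8) |
| One-epoch recursion | Two successive lemmas | One lemma, free of $\gamma$ |

***Computational complexity.*** An epoch costs $n$ gradient evaluations. Under Assumption 4, Corollary 1 therefore reaches accuracy $\mathcal O(\varepsilon)$ with $\mathcal O(n/\varepsilon^{3/2})$ evaluations. Corollary 2, with the largest admissible $\eta$ and $T=\lceil1/\varepsilon\rceil$, reaches it with $\mathcal O(n/\varepsilon)$. Its variance term is no larger, since $C_2/C_3>4/\mu$ by (10) below.

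## 4 Conclusion and Future Research

Once the gradients at the solution are subtracted, the theorem of Nguyen and Tran reduces to three inequalities for one scalar and a telescoping sum. The parameter $\gamma$ plays no role in the recursion, and the increasing learning rate can be replaced by a constant one.

The variance term in our bounds does not vanish with the learning rate, because it already appears when the average PL inequality is applied in (8). It would be interesting to find a mild additional condition that removes it, and to determine what random permutations then gain.

---

## A Theoretical Setting: Proof of the Claims in Remark 1

This appendix concerns only the definition of the variance. Appendix B does not depend on it.

**The two variances are comparable.** Smoothness gives $\|\nabla f(w_*;i)\|^2\le2L[f(w_*;i)-f_i^*]$. Averaging over $i$, and then applying Assumption 3 at each global solution, we get

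$$
\sigma_*^2\le 2L\Big(F_*-\frac1n\sum_i f_i^*\Big)\le\frac L\mu\,\sigma_{\inf}^2 .
$$

**The bound (5) can fail with $\sigma_{\inf}^2$.** Let $d=1$ and $n=2$. Choose $C^\infty$ functions $F$ and $b$ as follows:

- $F$ is even, $F=100$ on $[0,\frac12]$, $F'<0$ on $(\frac12,2]$, and $F(w)=(w-3)^2$ for $w\ge2$.
- $b$ is supported in $[-1,1]$, $|b|\le1$, and $b(w)=w$ for $|w|\le\frac34$.

For $a\in(0,1)$, put $v(w)=b(w)+b(w-3)+a\,b(w+3)$, and let $f(\cdot;1)=F+v$ and $f(\cdot;2)=F-v$. Assumptions 1 and 2 hold with $f_i^*\ge-1$ and some $L\ge1$. The global solutions are $\pm3$, and $\sigma_{\inf}^2=a^2$.

For small $a$ we have $(F')^2+(v')^2\ge\frac{a^2}2(F+1)$, which gives Assumption 3 with $\mu=a^2/4$. Indeed:

- Within distance $\frac34$ of $-3$, we have $v'=a$ and $F\le1$.
- Within distance $\frac34$ of $0$ or $3$, we have $v'=1$ and $F\le100$.
- On the closure of the remaining set, $(F')^2/(F+1)$ is continuous, is positive, and tends to $4$ at infinity. It thus has a positive lower bound independent of $a$.

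Take $w_*=3$ and $\tilde w_0=0$. The two component derivatives equal $1$ and $-1$, both on $[-\frac12,\frac12]$ and at $w_*$. When $\eta_t\le\frac1{2L}$, each epoch therefore moves from $0$ to $\pm\eta_t/2$ and back to $0$, and every $u_i^{(t)}$ vanishes. Thus Assumption 5 holds with $M=1$ and $N=0$, and the left side of (5) equals $100$.

For $\gamma=2$ we have $C_2\le\frac{14}3$ and $C_3=\frac{2\mu}3$, so $C_2\sigma_{\inf}^2/C_3\le28$. Take $\lambda=D=1$ and $\varepsilon=T^{-2/3}$. For large $T$ the learning-rate condition holds, and the first term on the right of (5) tends to $0$. The bound with $\sigma_{\inf}^2$ therefore fails. ∎

## B Main Results: Proofs of Lemma 1, Theorem 1, and Corollaries 1 and 2

### B.1 Proof of Lemma 1

Fix the epoch $t$ and drop the superscript $(t)$. Write $\eta=\eta_t$, $h=\eta/n$ and $s_i=\nabla f(w_*;\pi(i))$, so that $w_i=w_{i-1}-h(u_i+s_i)$. Define

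$$
U=\Big(\frac1n\sum_{i=1}^n\|u_i\|^2\Big)^{1/2},\qquad \delta=\eta\Big(U+\frac{\sigma_*}2\Big),\qquad z_i=w_0-h\sum_{j\le i}u_j .
$$

By Cauchy–Schwarz, $h\sum_j\|u_j\|\le\eta U$ and $h\sum_j\|s_j\|\le\eta\sigma_*$. Since $\sum_js_j=n\nabla F(w_*)=0$,

$$
z_i-w_i=h\sum_{j\le i}s_j=\frac h2\Big(\sum_{j\le i}s_j-\sum_{j>i}s_j\Big).
$$

Hence $z_0=w_0$, $z_n=w_n$, and for $0\le i\le n$,

$$
\|z_i-w_i\|\le\frac{\eta\sigma_*}2,\qquad \|w_i-w_0\|\le\|w_i-z_i\|+\|z_i-w_0\|\le\delta.\tag{6}
$$

**Step 1: $U$ measures the progress.** Assumption 5 and (6) give $\langle u_i,w_{i-1}-w_*\rangle\ge(\|u_i\|^2-N\delta^2)/M$. Since $h\le\frac1{2M}$,

$$
\begin{aligned}
\|z_i-w_*\|^2-\|z_{i-1}-w_*\|^2
&=h^2\|u_i\|^2-2h\langle u_i,w_{i-1}-w_*\rangle-2h\langle u_i,z_{i-1}-w_{i-1}\rangle\\
&\le h\Big(-\frac{3}{2M}\|u_i\|^2+\frac{2N}M\delta^2+\eta\sigma_*\|u_i\|\Big).
\end{aligned}
$$

Summing over $i$ gives

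$$
\frac{r_t^2-r_{t-1}^2}{\eta}\le-\frac3{2M}U^2+\frac{2N}M\delta^2+\eta\sigma_*U.\tag{7}
$$

**Step 2: $U$ bounds the objective gap.** Smoothness and (6) give $\|\nabla f(w_0;\pi(i))\|\le\|u_i\|+\|s_i\|+L\delta$. By (2), the triangle inequality in $\mathbb R^n$, and $L\eta\le\frac12$,

$$
2\mu\Delta_{t-1}\le(U+\sigma_*+L\delta)^2\le\Big(\frac32U+\frac54\sigma_*\Big)^2\le3U^2+\frac{25}4\sigma_*^2.\tag{8}
$$

The last two expressions differ by $\frac34(U-\frac52\sigma_*)^2$.

**Step 3: the distance bounds $U$.** Smoothness and (6) also give $U\le L(r_{t-1}+\delta)$. Thus $\delta\le\eta Lr_{t-1}+\frac\delta2+\frac{\eta\sigma_*}2$, and so

$$
\delta^2\le\eta^2(2Lr_{t-1}+\sigma_*)^2\le5\eta^2\big(L^2r_{t-1}^2+\sigma_*^2\big).\tag{9}
$$

To finish, insert (8) and $\eta\sigma_*U\le\sigma_*\delta\le\sigma_*^2+\delta^2/4$ into (7):

$$
\frac{r_t^2-r_{t-1}^2}{\eta}\le-\frac\mu M\Delta_{t-1}+\Big(\frac{25}{8M}+1\Big)\sigma_*^2+\Big(\frac14+\frac{2N}M\Big)\delta^2 .
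$$

Bounding $\delta^2$ by (9) and using $\eta^2\sigma_*^2\le\sigma_*^2/(4L^2)$ gives (4). ∎

### B.2 Proof of Theorem 1

For $t\le T$ we have $K^t\le e^{(K-1)T}=\exp(\lambda C_1D^3)$. Hence $\eta_t\le D\sqrt\varepsilon/K$, and Lemma 1 applies. Since $A_1\le C_1$, we also have $1+A_1\eta_t^3\le K=\eta_t/\eta_{t-1}$. Dividing (4) by $\eta_t$ gives

$$
\frac\mu M\Delta_{t-1}\le\frac{r_{t-1}^2}{\eta_{t-1}}-\frac{r_t^2}{\eta_t}+A_2\sigma_*^2,
\qquad\text{so}\qquad
\frac1T\sum_{t=1}^T\Delta_{t-1}\le\frac M\mu\Big(\frac{r_0^2}{\eta_0T}+A_2\sigma_*^2\Big).
$$

Here $\frac1{\eta_0T}=\frac{K\exp(\lambda C_1D^3)}{D\lambda}\,\varepsilon$, and $\frac1{C_3}=(1+\frac1\gamma)\frac M\mu$. So (5) follows once $A_2\le(1+\frac1\gamma)C_2$. This holds term by term, because $\frac5{16}<\frac56$, $\frac52<\frac83$, and

$$
\Big(1+\frac1\gamma\Big)\Big(2+\frac{5\gamma}{12}\Big)=\frac{29}{12}+\frac2\gamma+\frac{5\gamma}{12}\ge\frac{29}{12}+2\sqrt{\frac56}>4>\frac{25}8.\tag{10}
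$$

∎

### B.3 Proof of Corollary 1

With $C_1D^3\lambda=1$ we have $K=1+1/T\le2$ and $1/(D\lambda)=C_1D^2$. By Assumption 4, the right side of (5) is then at most $G\varepsilon$. ∎

### B.4 Proof of Corollary 2

The bound on $\eta$ implies the learning-rate condition of Lemma 1, so (7) and (8) hold. Since $N\eta^2\le\frac18$ and $M\eta\le\frac12$,

$$
2N\delta^2\le\frac{U^2}2+\frac{\sigma_*^2}8,\qquad M\eta\sigma_*U\le\frac{U^2+\sigma_*^2}4 .
$$

Multiply (7) by $M$, use these two bounds, and then use (8):

$$
\frac M\eta\big(r_t^2-r_{t-1}^2\big)\le-\frac34U^2+\frac38\sigma_*^2\le-\frac\mu2\Delta_{t-1}+2\sigma_*^2 .
$$

Averaging over $t=1,\dots,T$ proves the claim. ∎
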